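# The Exact Measurement Threshold for Robust Non-Adaptive One-Bit Support Recovery at Polynomial Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, including the leading constant, how many non-adaptive one-bit measurements are needed to recover the support of a fixed sparse vector of arbitrary dynamic range. The vector has length $n$ and at most $k=n^{\theta+o(1)}$ nonzero entries, $0<\theta<1$, each of magnitude at least a known constant. The measurements contain Gaussian noise and randomly located outliers, whose values may depend on the uncorrupted measurements. For failure probability $n^{-\lambda}$ the answer is $(c+o(1))k\log n$, with $c$ given by an explicit formula. The lower bound holds for all randomized matrices and all decoders. When the amplitude of the matrix entries is unrestricted, a procedure that we call *Sign-Peel* reaches the threshold, to within any fixed factor $1+\varepsilon$, in $O(n\log n)$ operations. We also find the exact threshold under an amplitude limit. In that case our matching decoder uses exhaustive search, and the fast decoder needs the limit relaxed by a constant factor.**

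***Index Terms*—Support recovery, one-bit compressive sensing, outliers, sketching, sharp thresholds, strong converse.**

## I. Introduction

### A. Motivation

A one-bit measurement cannot be corrected by subtraction. If a large entry of the signal determines its sign, the contribution of a small entry is lost. Dynamic range is therefore a central difficulty in one-bit compressive sensing, and the non-adaptive guarantee of Gupta, Nowak and Recht [1] deteriorates as it grows.

Haupt and Baraniuk [2] removed this dependence by using sparse matrices. Their Sign-Sketch procedure finds the support from $O(k\log n)$ signs in $O(n\log n)$ operations, despite Gaussian noise and outliers. Later work has given explicit constants for heavy-tailed matrices [3], faster decoders [4], [5], and guarantees that hold for all signals at once [6]. To our knowledge, the best lower bound for a fixed signal is still the counting bound, of order $k\log(n/k)$, and the true cost has remained unknown. We determine that cost for polynomial sparsity.

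### B. Problem Specification

Fix $\theta\in(0,1)$, $\lambda\ge0$, $\sigma>0$, $x_{\min}>0$ and $q\in[0,1/2)$, all known to the designer. Let $n\to\infty$ with $k=n^{\theta+o(1)}$. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\Phi$ is the standard normal distribution function.

A signal $x\in\mathbb R^n$ with support $\mathcal S$ is *admissible* if $|\mathcal S|\le k$ and $|x_i|\ge x_{\min}$ on $\mathcal S$. Its entries may be arbitrarily large. A *design* is a random $m\times n$ matrix $A$ whose law does not depend on $x$. We observe
$$y=\operatorname{sgn}(Ax+w+o),\tag{1}$$
where $w\sim\mathcal N(0,\sigma^2I_m)$ is independent of $A$, and $\operatorname{sgn}(0)$ is read as $+1$.

Each row is *corrupted* independently with probability $q$, independently of $(A,w)$, and $o$ vanishes on the other rows. The values of $o$ may be any randomized function of $x$, $w$, the set of corrupted rows, and the support columns $A_{\mathcal S}$. This covers random sign flips and outliers that are independent of $A$. Dependence on the remaining columns is excluded, as the symmetry argument in [2] also requires.

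For a decoder $\widehat{\mathcal S}(y,A)$, let $P_e$ be the supremum of $\Pr(\widehat{\mathcal S}\ne\mathcal S)$ over admissible signals and outlier rules.

### C. Our Contributions

For an amplitude $\alpha\in(0,\infty]$ put
$$\beta=\beta(\alpha)=(1-q)\,\Phi(\alpha x_{\min}/\sigma).$$
This is the worst-case probability that an isolated signal entry, measured with amplitude $\alpha$, is reported with the correct sign. For $\beta>1/2$, $0<u<1$ and $\nu>0$, define
$$\kappa(u)=1-2^{-u}\big(\beta^{1-u}+(1-\beta)^{1-u}\big)\in(0,1/2),$$
$$\mathcal E(u,\nu)=-\log\big(1-e^{-\nu}\kappa(u)\big),\qquad \omega(u)=\lambda+\theta+u(1-\theta),$$
and
$$\boxed{\;c(\beta)=\inf_{0<u<1,\ \nu>0}\ \frac{\omega(u)}{\nu\,\mathcal E(u,\nu)}\;}\tag{2}$$

In the setting above, we prove that $c(\beta)k\log n$ is the threshold for failure probability $n^{-\lambda}$ among matrices with entries bounded by $\alpha$. For $\lambda=0$, the optimal failure probability jumps from $1-o(1)$ to $o(1)$ at this point.

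Without an amplitude limit the threshold is $c(1-q)k\log n$, and it is reached with the same order of running time as Sign-Sketch. For example, take $\theta=1/2$, $\lambda=0$, $q=0.1$. The bound of [2], with its parameters optimized, is about $154\,k\log n$. Formula (2) gives about $18.8\,k\log n$, and no design does better.

### D. Outline

Section II recalls Sign-Sketch. Section III presents the new procedure and the theorems. Section IV relates them to earlier work, and Section V discusses their limits. The proofs are in the Appendix.

## II. Review: Sketching with Signs

The matrix of [2] comes from Count-Sketch [7]. It has $T$ layers of $R$ rows, or *buckets*. In layer $t$, column $i$ has a single nonzero entry $\alpha s_{t,i}$, placed in bucket $h_{t,i}$. The signs $s_{t,i}\in\{\pm1\}$ and buckets $h_{t,i}\in[R]$ are uniform and independent. Sign-Sketch selects $i$ when the average of the votes $s_{t,i}y_{t,h_{t,i}}$ is far from zero.

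Let $b_0=1-2q-\exp(-\alpha^2x_{\min}^2/2\sigma^2)$, assumed positive. With the best voting threshold, Theorem 1 of [2] asks for
$$T\sim\frac{2\big(\sqrt{\theta+\lambda}+\sqrt{1+\lambda}\big)^2}{(b_0-2k/R)^2}\log n .$$
The product $RT$ is smallest at $R\sim6k/b_0$, which gives
$$m\sim 27\,\big(\sqrt{\theta+\lambda}+\sqrt{1+\lambda}\big)^2\,b_0^{-3}\,k\log n.\tag{3}$$
That analysis counts every collision between support elements as a wrong vote. The procedure below locates the collisions and discards those votes.

## III. The Sign-Peel Procedure

We keep the layered matrix, but give column $i$ a *gain* $a_i\ge\alpha$, so that its nonzero entries are $a_is_{t,i}$. The gains are independent draws from a finite geometric progression. They ensure that most pairs of products $a_i|x_i|$ have very different sizes, whatever the signal.

Put $f(+1)=\log2\beta$ and $f(-1)=\log2(1-\beta)$. For $D\subseteq[n]$, call layer $t$ *$D$-free for $i$* if $h_{t,i}\ne h_{t,j}$ for all $j\in D\setminus\{i\}$. Define the scores
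$$L_i^{\varsigma}(D)=\sum_{t\ D\text{-free for }i}f(\varsigma\,s_{t,i}\,y_{t,h_{t,i}}),\qquad L_i(D)=\max_{\varsigma=\pm1}L_i^\varsigma(D).$$
We use a threshold $\tau$ slightly above $\log(n/k)$, specified in the Appendix, and two decoders.

- **Sign-Peel.** Start with $D=\emptyset$. In each round, add to $D$ all $i\notin D$ with $L_i(D)\ge\tau$. Output $D$ when a round adds nothing.
- **Search decoder.** Output a largest set $D$ with $|D|\le k$ such that $L_i(D)\ge\tau$ for every $i\in D$.

### A. Main Results

All statements refer to the setting of Section I-B, and $\varepsilon\in(0,1)$ is fixed.

*Theorem 1: Let $\alpha<\infty$ and $\beta=\beta(\alpha)>1/2$. There are a constant $K$, independent of $n$, and a design with nonzero entries of magnitude in $[\alpha,K\alpha]$ and*
$$m\le(1+\varepsilon)\,c(\beta)\,k\log n,$$
*for which Sign-Peel has $P_e=o(n^{-\lambda})$. Acquisition and decoding take $O(n\log n)$ operations.*

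The gains are needed only for speed.

*Theorem 2: Under the same assumptions, a design with entries in $\{0,\pm\alpha\}$ and the same bound on $m$ has $P_e=o(n^{-\lambda})$ with the search decoder.*

The converse places no structural restriction on the matrix.

*Theorem 3: Let $\alpha\in(0,\infty]$ and $\beta=\beta(\alpha)>1/2$. Consider any design with real entries of magnitude at most $\alpha$ and*
$$m\le(1-\varepsilon)\,c(\beta)\,k\log n,$$
*and any decoder. If $\lambda=0$, then $P_e\to1$. If $\lambda>0$, then $n^\lambda P_e\to\infty$. When instead $\beta\le1/2$, we have $P_e\ge1-1/n$ for every $m$.*

*Corollary 1: Let $\alpha\in(0,\infty]$ and $\beta(\alpha)>1/2$. Let $m^*$ be the least number of rows with which a design bounded by $\alpha$ can achieve $P_e\le n^{-\lambda}$ (for $\lambda>0$) or $P_e\le1/2$ (for $\lambda=0$). Then*
$$m^*=(1+o(1))\,c(\beta(\alpha))\,k\log n .$$
*For $\alpha=\infty$, Sign-Peel achieves this error with $(1+\varepsilon)m^*$ measurements and $O(n\log n)$ operations.*

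For finite $\alpha$, the corollary combines Theorems 2 and 3. For $\alpha=\infty$, note that $c$ is an infimum of continuous functions of $\beta$. Hence $\limsup_{\alpha\to\infty}c(\beta(\alpha))\le c(1-q)$, and Theorem 1 applies with a large finite $\alpha$.

Let $C=\log2+\beta\log\beta+(1-\beta)\log(1-\beta)$. Appendix A shows that
$$\frac{e(1+\lambda)}{C}\le c(\beta)\le\frac{2e\big(\sqrt{\theta+\lambda}+\sqrt{1+\lambda}\big)^2}{(2\beta-1)^2}.\tag{4}$$
Since $2\beta-1\ge b_0$, the threshold is below (3) by a factor of at least $4.9/b_0$, which is unbounded as $b_0\to0$. It exceeds the capacity-based count $k\log(n/k)/C$ by an asymptotic factor of at least $e(1+\lambda)/(1-\theta)$.

Theorems 1 and 2 also hold for unquantized measurements $Ax+w+o$, because the decoder can take signs first.

### B. Computational Complexity Analysis

The matrix has $nT=O(n\log n)$ nonzero entries, which bounds the acquisition cost.

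For decoding, store the columns present in each row and both signed scores of each column. When an index joins $D$, delete each of its rows that is still present. Subtract the contribution of that row from the scores of its columns, and re-examine only those columns in the next round. Each row is deleted at most once, so all rounds together take $O(nT)$ operations.

## IV. Connections with Existing Work

Besides [2], the closest result is that of Li [3]. Using stable random projections, he shows that $12.3\,k\log(n/\delta)$ signs suffice for failure probability $\delta$ without sign flips, and he also analyzes random flips. His analysis lets the stability index tend to zero with the signal fixed, so it is not uniform in the dynamic range. For $q=0$ and $\alpha=\infty$, taking $\nu=0.9$ and $u\to1$ in (2) gives $c<4.9(1+\lambda)$. The corresponding constant in [3] is $12.3(1+\lambda)$.

Nakos [4] and Li and Mazumdar [5] obtain sublinear decoding time. The fixed-signal scheme in [5] uses $O(k\log k\log n)$ noiseless measurements, and the lower bound listed there is $\Omega(k\log(n/k))$. Recovering all supports with one matrix is a different problem, with cost quadratic in $k$ up to logarithmic factors [6].

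Several ingredients of our proofs come from elsewhere. Unequal column gains as an aid to sequential detection appear in the power shaping of Fletcher, Rangan and Goyal [8]. We randomize the gains to cope with unknown amplitudes, and we delete rows where they cancel interference.

Exact thresholds are known in noiseless group testing [9], and for particular designs in noisy group testing [10], [11]. From that literature we take the use of expansion to finish an approximate recovery, and the separate treatment of near and distant competing supports. We also take the use of correlation inequalities on nearly independent items in a converse. The thresholds there differ from (2): an empty group test gives a biased outcome, whereas an empty row of (1) gives a fair coin.

Lemma 4 combines the convex-order comparison of Denuit, Dhaene and Ribas [12] with the tilting argument of Shannon, Gallager and Berlekamp [13]. We reprove both in the form needed.

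## V. Discussion

Formula (2) has a direct interpretation. With $\nu$ support elements per bucket on average, a weak entry is unmasked in a fraction $e^{-\nu}$ of its layers. Its sign pattern in those layers must separate it from about $n$ null coordinates, and this must succeed for all $k$ entries. The function $\mathcal E$ is the Chernoff exponent of that test.

The converse uses signals of unbounded dynamic range and outliers that react to the measurements. It makes no claim for bounded dynamic range, for outliers restricted to be independent of $A$ when $q>0$, or for unquantized data.

Two algorithmic questions remain. We do not know whether the threshold under a strict finite amplitude limit can be reached in polynomial time, and the constant $K$ in our proof is large. We also do not obtain sublinear decoding time at the threshold.

## Appendix

We use two standard inequalities.

- *Harris [14]:* two nonincreasing functions of the same independent bits have nonnegative covariance.
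- *McDiarmid [15]:* if changing any one of $N$ independent inputs changes $Y$ by at most $b$, then $\Pr(Y\le\mathbb EY-z)\le\exp(-2z^2/Nb^2)$.

### A. Preliminaries

Let $P=(\beta,1-\beta)$ and $Q=(1/2,1/2)$ be laws on $\{+1,-1\}$. Let $\bar f$ be the largest value of $|f|$ on the support of $P$. For finite $\alpha$ we have $\beta<1$, and
$$\mathbb E_Pe^{-uf}=\mathbb E_Qe^{(1-u)f}=1-\kappa(u),\qquad \mathbb E_Qe^f=1.\tag{5}$$
The identities $\mathbb E_Pe^{-uf}=1-\kappa(u)$ and $\mathbb E_Pf=C$ also hold when $\beta=1$.

Apply Jensen's inequality to a variable that equals $f$ (under $P$) with probability $e^{-\nu}$ and is zero otherwise. This gives
$$\mathcal E(u,\nu)\le ue^{-\nu}C.\tag{6}$$
Since $\omega(u)\ge u(1+\lambda)$ and $\nu e^{-\nu}\le1/e$, the lower bound in (4) follows.

For the upper bound, put $b=2\beta-1$. Then $1-\kappa(u)=\frac12[(1+b)^{1-u}+(1-b)^{1-u}]$. All nonconstant terms of its power series in $b$ are nonpositive, so $\kappa(u)\ge u(1-u)b^2/2$. Now use $\mathcal E(u,1)\ge\kappa(u)/e$ and minimize
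$$\frac{\omega(u)}{u(1-u)}=\frac{\theta+\lambda}{u}+\frac{1+\lambda}{1-u}.$$

**Parameters for Theorems 1 and 2.** Fix $(u,\nu)$ with $\omega/(\nu\mathcal E)\le(1+\varepsilon/3)c(\beta)$, and set
$$R=\lceil k/\nu\rceil,\qquad T=\Big\lceil(1+\varepsilon/3)\frac{\omega}{\mathcal E}\log n\Big\rceil,$$
$$\delta=\varepsilon\theta/12,\qquad\tau=(1-\theta+2\delta)\log n.$$
For large $n$, $m=RT$ satisfies the stated bound. From $\omega\ge\theta$ and (6),
$$T\mathcal E\ge(\omega+4\delta)\log n,\qquad T\ge Te^{-\nu}C\ge\log n.\tag{7}$$

Fix an admissible signal and an outlier rule. All estimates below are uniform in both. The columns outside $\mathcal S$ are independent of $(A_{\mathcal S},y)$. Lemmas 1 and 2 hold for any independent gains $a_i\ge\alpha$.

*Lemma 1: Let $D_0\subseteq D_1\subseteq\cdots\subseteq\mathcal S$ be a chain of sets that is determined by $(A_{\mathcal S},y)$ and includes $\mathcal S$. With probability $1-o(n^{-\lambda})$:*

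*(a) $L_i(\mathcal S)\ge\tau+\delta\log n$ for all $i\in\mathcal S$;*

*(b) $L_i(D_j)<\tau-\delta\log n$ for all $i\notin\mathcal S$ and all $j$.*

*Proof:* Let $T_i$ count the $\mathcal S$-free layers for $i$. It is binomial, with success probability at least $(1-1/R)^k\ge e^{-\nu}-o(1)$. By (7),
$$\mathbb E(1-\kappa)^{T_i}\le n^{-\omega-4\delta+o(1)}.\tag{8}$$

Let $i\in\mathcal S$. Set $\chi_t=+1$ if the row $r$ of $i$ in layer $t$ is uncorrupted and $s_{t,i}\operatorname{sgn}(x_i)w_r>-\alpha x_{\min}$. Otherwise set $\chi_t=-1$. Given $A$, these variables are independent with law $P$.

In an $\mathcal S$-free layer, $\chi_t=+1$ forces a correct vote. So $L_i(\mathcal S)$ is at least the sum of $f(\chi_t)$ over those layers. By Markov's inequality, (5) and (8), statement (a) fails with probability at most
$$k\,n^{u(1-\theta+3\delta)}\,n^{-\omega-4\delta+o(1)}\le n^{-\lambda-\delta+o(1)}.$$

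Let $i\notin\mathcal S$, and condition on $A_{\mathcal S}$, $y$ and the buckets of $i$. The sets of $D_j$-free layers for $i$ are now fixed and nested. There are at most $T+1$ distinct ones, each of size at least $T_i$. The votes of $i$ are independent with law $Q$. By (5) and (8), statement (b) fails with probability at most
$$2(T+1)\,n\cdot n^{-(1-u)(1-\theta)}\,n^{-\omega-4\delta+o(1)}=n^{-\lambda-4\delta+o(1)}.\qquad\blacksquare$$

*Lemma 2: There is a constant $\zeta>0$ such that the following holds with probability $1-o(n^{-\lambda})$. Whenever $\emptyset\ne F\subseteq V\subseteq[n]$, $|V|\le\zeta k$ and $|F|\ge|V|/2$, some $i\in F$ satisfies*
$$|L_i(D)-L_i(D')|\le\delta\log n\quad\text{for all }D,D'\text{ with }D\triangle D'\subseteq V.$$

*Proof:* Choose a constant $\rho_0>0$ with $\rho_0T\bar f\le\delta\log n$. It suffices to find $i\in F$ that shares its bucket with another member of $V$ in at most $\rho_0T$ layers.

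Put $v=|V|$. In each layer, expose the buckets of $V$ one at a time, and call a placement a *repeat* if its bucket is already occupied. The number of elements in shared buckets is at most twice the number of repeats. If no suitable $i$ exists, there are therefore more than $\rho_0Tv/4$ repeats in total.

Each placement is a repeat with conditional probability at most $v/R\le\zeta\nu$. So this event has probability at most $2^{Tv}(\zeta\nu)^{\rho_0Tv/4}$. Choose $\zeta$ with $2(\zeta\nu)^{\rho_0/4}\le e^{-\lambda-2}$. By (7), the bound is then at most $n^{-(\lambda+2)v}$. Sum over the at most $n^v$ sets $V$ and over $v\ge1$. $\blacksquare$

### B. Proof of Theorem 1

Let $\eta\in(0,\min\{\zeta,1/2\}]$ be a small constant, chosen below. Put $\Lambda=\eta^{-2}$ and $N=\lceil1/\eta\rceil$. Draw each $a_i$ uniformly from $\{\alpha,\alpha\Lambda,\dots,\alpha\Lambda^{N-1}\}$, so that $K=\Lambda^{N-1}$.

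*Lemma 3: If $\eta$ is small enough, then with probability $1-e^{-\Omega(k)}$ every $U\subseteq\mathcal S$ with $|U|>\zeta k$ contains an $i$ with $L_i(\mathcal S\setminus U)\ge\tau$.*

*Proof:* Put $z_j=a_j|x_j|$ for $j\in\mathcal S$. Each $z_j$ falls in a given interval $(\Lambda^l,\Lambda^{l+1}]$, $l\in\mathbb Z$, with probability at most $\eta$. At most $kN$ of these intervals can be hit.

By Hoeffding's inequality and a union bound, each of them contains at most $2\eta k$ of the $z_j$, except with probability $e^{-\Omega(k)}$. Every interval $(z/\Lambda,z]$ then contains at most $4\eta k$. Fix gains with this property.

Fix $U$. Let $V$ consist of the $\lceil\eta k\rceil$ members of $U$ with the largest $z_j$, breaking ties by index. Put
$$z_*=\min_{j\in V}z_j,\qquad V'=\{j\in U:z_j>z_*/\Lambda\}.$$
Then $V\subseteq V'$, and $|V'|\le6\eta k$ for large $n$.

For $i\in V$, call $(t,i)$ *crowded* if the bucket of $i$ in layer $t$ contains another member of $V'$, or more than $1/\eta$ other members of $U$. A union bound and Markov's inequality bound the probability of this by $7\eta\nu$.

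Define $\chi_{t,i}$ as in Lemma 1, with $\alpha x_{\min}$ replaced by $(1-\eta)\alpha x_{\min}$. Set
$$Y_{t,i}=\begin{cases}f(-1)&\text{if }(t,i)\text{ is crowded},\\ 0&\text{if it is not crowded and the bucket meets }\mathcal S\setminus U,\\ f(\chi_{t,i})&\text{otherwise.}\end{cases}$$
In the last case, the other signal entries in the bucket contribute at most $\eta^{-1}z_*/\Lambda\le\eta z_i$ in absolute value. Thus $\chi_{t,i}=+1$ forces a correct vote. Since $f(-1)$ is the smallest possible contribution of a layer,
$$L_i(\mathcal S\setminus U)\ge\sum_tY_{t,i}.$$

The mean $C_\eta=\mathbb Ef(\chi_{t,i})$ tends to $C>0$ as $\eta\to0$. For a small enough constant $\eta$ and large $n$,
$$\mathbb EY_{t,i}\ge(e^{-\nu}-o(1))C_\eta-14\eta\nu\bar f\ge(1-\theta/4)e^{-\nu}C .$$
By (7), the sum $Y=\sum_{i\in V}\sum_tY_{t,i}$ has mean at least $|V|(1-\theta/4)\log n$. On the other hand, $\tau\le(1-\theta/2)\log n$.

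The variable $Y$ is a function of at most $T(k+R)$ independent inputs: the pairs $(h_{t,j},s_{t,j})$ for $j\in\mathcal S$, and the noise and corruption indicator of each row. In a bucket holding two or more members of $V$, all their terms equal $f(-1)$. Changing one input therefore alters at most three terms, and changes $Y$ by at most $6\bar f$.

McDiarmid's inequality gives $\Pr(Y<|V|\tau)\le e^{-\Omega(k\log n)}$. If $Y\ge|V|\tau$, some $i\in V$ has the required score. A union bound over the at most $2^k$ sets $U$ completes the proof. $\blacksquare$

Consider an auxiliary run of Sign-Peel in which only members of $\mathcal S$ may be added. Its successive sets, followed by $\mathcal S$, form a chain determined by $(A_{\mathcal S},y)$. Assume the conclusions of Lemmas 1–3. By Lemma 1(b), no index outside $\mathcal S$ qualifies at any stage, so the real and auxiliary runs coincide.

Suppose they stop at $D\ne\mathcal S$, and put $U=\mathcal S\setminus D$. Every $i\in U$ has $L_i(D)<\tau$, so Lemma 3 forces $|U|\le\zeta k$. Lemma 2 with $F=V=U$, together with Lemma 1(a), now gives an $i\in U$ with
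$$L_i(D)\ge L_i(\mathcal S)-\delta\log n\ge\tau .$$
This is a contradiction. The running time was established in Section III-B. $\blacksquare$

### C. Proof of Theorem 2

Take all gains equal to $\alpha$. Assume the conclusions of Lemma 1, for the chain consisting of $\mathcal S$ alone, and of Lemma 2. By Lemma 1(a), $\mathcal S$ is feasible for the search decoder. It remains to exclude feasible sets $D\ne\mathcal S$ with $|D|\ge|\mathcal S|$.

For such a set, put $F=D\setminus\mathcal S$, $d=|F|\ge1$ and $V=D\triangle\mathcal S$. Then $|V|\le2d$.

If $d\le\zeta k/2$, Lemma 2 gives $i\in F$ with $L_i(\mathcal S)\ge\tau-\delta\log n$. This contradicts Lemma 1(b).

For $d>\zeta k/2$ we use an unconditional union bound. Fix $D$ and signs $(\varsigma_i)_{i\in F}$. Given $A_{\mathcal S}$, $y$ and all buckets, the votes of the columns in $F$ are independent with law $Q$. By (5),
$$\mathbb E\exp\sum_{i\in F}L_i^{\varsigma_i}(D)=1.$$
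So all these scores reach $\tau$ with probability at most $e^{-d\tau}$. The number of choices of $D$ and the signs is at most
$$2^k\binom nd2^d\le n^{(1-\theta+o(1))d}.$$
The total probability is at most $\sum_{d>\zeta k/2}n^{-(2\delta-o(1))d}=o(n^{-\lambda})$. $\blacksquare$

### D. Proof of Theorem 3

We first bound the error in testing one coordinate when its rows are erased in a dependent way. For $\gamma\in\mathbb R$ and $j\ge0$, let
$$\varphi(j)=\sum_{v\in\{\pm1\}^j}\min\{P^{\otimes j}(v),\,e^\gamma Q^{\otimes j}(v)\}.$$
A sum of this form cannot decrease when the same channel is applied to both laws. In particular, $\varphi$ is nonincreasing.

*Lemma 4: Let $X_1,\dots,X_d$ be $\{0,1\}$-valued nonincreasing functions of a common family of independent bits, with means $\xi_r$. Put*
$$\Psi(u)=u\gamma+\sum_r\log(1-\xi_r\kappa(u)).$$
*Then*
$$\mathbb E\,\varphi\Big(\sum_rX_r\Big)\ge\frac1{d+1}\exp\Big(\inf_{0<u<1}\Psi(u)-\bar f\sqrt{\textstyle\sum_r\xi_r}\Big).$$

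*Proof:* Let $U=\sum_rX_r$, and let $U^*$ be the sum of independent variables with the same marginals. For convex $G$, write
$$G(X_r+Y)=G(Y)+X_r[G(Y+1)-G(Y)],$$
where $Y$ is the sum of the other terms. The bracket is nondecreasing in $Y$. By Harris's inequality, replacing $X_r$ with an independent copy cannot increase the expectation. Doing this for each $r$ in turn, conditionally on the earlier copies, gives $\mathbb EG(U)\ge\mathbb EG(U^*)$.

Take $G(z)=(j+1-z)_+$ for $0\le j\le d$. This yields $\Pr(U\le j)\ge\Pr(U^*\le j)/(d+1)$. On $\{0,\dots,d\}$, the function $\varphi$ is a nonnegative combination of the indicators of $\{0,\dots,j\}$. Hence $\mathbb E\varphi(U)\ge\mathbb E\varphi(U^*)/(d+1)$.

Let $P^*$ be the product law under which coordinate $r$ is erased with probability $1-\xi_r$ and otherwise has law $P$. Let $L$ be the sum of $f$ over the unerased coordinates. Then
$$\mathbb E\varphi(U^*)=\mathbb E_{P^*}\min\{1,e^{\gamma-L}\},\qquad\Psi(u)=\log\mathbb E_{P^*}e^{-u(L-\gamma)}.$$
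The second expression extends $\Psi$ smoothly to $[0,1]$. Let $u$ minimize it there, and define the tilted law $\widetilde P=P^*e^{-u(L-\gamma)-\Psi(u)}$. Changing measure gives
$$\mathbb E\varphi(U^*)=e^{\Psi(u)}\,\mathbb E_{\widetilde P}\exp\big(-u(\gamma-L)_+-(1-u)(L-\gamma)_+\big).$$

We have $\Psi'(u)=\gamma-\mathbb E_{\widetilde P}L$. So $u>0$ implies $\mathbb E_{\widetilde P}L\ge\gamma$, and $u<1$ implies $\mathbb E_{\widetilde P}L\le\gamma$. In all cases the exponent inside the last expectation is at least $-|L-\mathbb E_{\widetilde P}L|$.

Under $\widetilde P$ the coordinates are independent, and coordinate $r$ is unerased with probability at most $\xi_r$. The variance of $L$ is thus at most $\bar f^2\sum_r\xi_r$. Jensen's inequality finishes the proof. $\blacksquare$

**Step 1: the outliers.** For a row with $(Ax)_r=z$, put
$$\psi(z)=\max\{1/2,\ (1-q)\Phi(|z|/\sigma)\}.$$
If the row is corrupted, force its output to be $\operatorname{sgn}z$ with probability $[\psi(z)-(1-q)\Phi(|z|/\sigma)]/q\in[0,1/2]$, and the opposite sign otherwise. When $q=0$, nothing needs to be done. Given $A$ and $x$, the outputs are then independent, and $y_r=\operatorname{sgn}z$ with probability $\psi(z)$.

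If $\beta\le1/2$, each of the $n$ signals with a single nonzero entry $x_{\min}$ produces independent fair signs. This proves the last claim of the theorem. From now on $\beta>1/2$, and we write $c=c(\beta)$.

**Step 2: a prior independent of the design.** Put
$$\eta=\varepsilon\theta/4,\qquad p=(1-\eta)k/n,\qquad p'=n^{\theta-\eta-1}.$$
Independently label each coordinate *weak* with probability $p'$, *strong* with probability $(1-p')p$, and zero otherwise. Let $W$ and $H$ be the weak and strong sets. Set $x_j=x_{\min}$ on $W$. On $H$ set $x_j=Mg_j$, where $M\ge x_{\min}$ and the $g_j$ are independent and uniform on $[1,2]$. The signal is admissible except with probability $e^{-\Omega(k)}$.

Call a row *light* if it has at most $(n/k)\log^2n$ nonzero entries. Say that a row *meets* a set if it has a nonzero entry in one of those columns. For every $A$, all rows that are not light meet $H$, except with probability $me^{-\Omega(\log^2n)}$.

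Consider a reduced experiment. The observer sees $A$, $H$ and the outputs of the light rows that do not meet $H$, and must recover $W$.

If row $r$ meets $H$, then $\sum_{j\in H}A_{rj}g_j\ne0$ almost surely. As $M\to\infty$ with $n$ fixed, its output converges in law to the sign of this sum, flipped with probability $q$. The observer can simulate all such outputs by drawing the $g_j$, then run the given decoder and remove $H$ from its answer.

By bounded convergence, the error in the reduced experiment, averaged over $A$, is at most $P_e+e^{-\Omega(\log^2n)}$. It therefore suffices to bound that error from below, uniformly over fixed matrices $A$ and deterministic decoders.

**Step 3: many columns are poorly measured.** Let $\mathcal R_i$ be the set of light rows in which column $i$ is nonzero. Let $J=\{i:|\mathcal R_i|\le\log^4n\}$. Counting the entries of light rows shows that $n-|J|=O(n/\log n)$.

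For a light row $r$, let $d_r$ be its number of nonzero entries in $J$, and put $\nu_r=pd_r$. By (2), $\mathcal E(u,\nu_r)/\omega(u)\le1/(c\nu_r)$ whenever $d_r\ge1$. Hence
$$\sum_{i\in J}\sup_u\frac{\sum_{r\in\mathcal R_i}\mathcal E(u,\nu_r)}{\omega(u)}\le\frac m{cp}\le\Big(1-\frac{3\varepsilon}4\Big)n\log n .$$
By Markov's inequality, for large $n$ there is a set $I\subseteq J$ with $|I|\ge\varepsilon n/5$ such that
$$\sum_{r\in\mathcal R_i}\mathcal E(u,\nu_r)\le(1-\varepsilon/2)\,\omega(u)\log n\qquad(i\in I,\ 0<u<1).\tag{9}$$

**Step 4: independent masking.** Let $\Gamma_i$ be the set of columns with a nonzero entry in some row of $\mathcal R_i$. Note that $j\in\Gamma_i$ if and only if $i\in\Gamma_j$. For $i\in J$ we have $|\Gamma_i|\le\Delta:=(n/k)\log^6n$. Define
$$B_i=\{j\in\Gamma_i\cap J:\ \Gamma_j\cap(W\setminus\{i\})\ne\emptyset\}.$$
Call $i\in W\cap I$ *good* if $W\cap\Gamma_i\subseteq\{i\}$ and $p|B_i|\le n^{-\eta/2}$.

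Given $i\in W\cap I$, the first condition fails with probability at most $p'\Delta=n^{-\eta+o(1)}$. The mean of $p|B_i|$ is at most $p\Delta\cdot p'\Delta=n^{-\eta+o(1)}$. So $i$ is good with probability $1-o(1)$, uniformly in $i$.

Concentration of $|W\cap I|$, and Markov's inequality for the indices that are not good, show that with probability $1-o(1)$ there are at least $p'|I|/2=n^{\theta-\eta-o(1)}$ good indices. Fix such a $W$. The coordinates outside $W$ now belong to $H$ independently with probability $p$.

For good $i$, the row sets $\mathcal R_i$ are pairwise disjoint. The column sets
$$\Pi_i=(\Gamma_i\cap J)\setminus(B_i\cup\{i\})$$
are also pairwise disjoint, and they avoid $W$.

For $r\in\mathcal R_i$, let $X_r$ indicate that row $r$ does not meet $H\cap\Pi_i$, and put $U_i=\sum_{r\in\mathcal R_i}X_r$. The $U_i$ are independent, and at most $U_i$ rows of $\mathcal R_i$ are observed. Moreover,
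$$\xi_r=\mathbb EX_r\le e^{-p(d_r-|B_i|-1)}\le(1+o(1))e^{-\nu_r}.$$
Since $\kappa\le1/2$, it follows that $-\log(1-\xi_r\kappa(u))\le(1+o(1))\mathcal E(u,\nu_r)$, uniformly in $r$ and $u$. Taking $u=1/2$ in (9) also gives $\sum_{r\in\mathcal R_i}\xi_r=O(\log n)$.

Apply Lemma 4 with $d\le\log^4n$ and
$$\gamma=\log\frac{(1-p')(1-p)}{p'}\ge(1-\theta)\log n .$$
By (9),
$$\frac{\Psi(u)}{\log n}\ge u(1-\theta)-\Big(1-\frac\varepsilon2+o(1)\Big)\omega(u)\ge-\lambda-\theta+\frac{\varepsilon\theta}2-o(1).$$
Summing over the good indices yields
$$\sum_{i\text{ good}}\mathbb E\varphi(U_i)\ge\mu,\qquad \mu=n^{-\lambda+\varepsilon\theta/4-o(1)},\tag{10}$$
where $\mu$ can be chosen to depend on neither $A$ nor the fixed $W$.

**Step 5: from single coordinates to the whole support.** Write $\pi(H,W,y)$ for the joint probability in the reduced experiment. For $i\in W$, put
$$\rho_i=\frac{\pi(H,W\setminus\{i\},y)}{\pi(H,W,y)},\qquad Z=\sum_{i\in W}\rho_i .$$
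If the decoder outputs $\widehat W$ on $(H,y)$, then the sets $\widehat W\setminus\{i\}$, $i\in\widehat W$, are distinct values of the true weak set on which it errs. Therefore
$$\mathbb E[Z\mathbf 1_{\rm correct}]\le\Pr(\text{error}).$$
For $0<s\le1$ we have $1-e^{-sZ}\le\mathbf 1_{\rm error}+sZ\mathbf 1_{\rm correct}$, and so
$$\Pr(\text{error})\ge\frac{1-\mathbb Ee^{-sZ}}{1+s}.\tag{11}$$

Condition on $H$ and on a set $W$ as in Step 4. For good $i$, the ratio $\rho_i$ depends only on the observed outputs in $\mathcal R_i$. These ratios are thus independent.

With $i$ weak, each such output agrees with $\operatorname{sgn}A_{ri}$ with probability in $[1/2,\beta]$. With $i$ zero, it is a fair sign. This pair of laws arises from $(P^{\otimes U_i},Q^{\otimes U_i})$ by a common channel that discards coordinates and flips signs. The prior odds of zero against weak equal $e^\gamma$, so
$$\mathbb E[\min\{1,\rho_i\}\mid H,W]\ge\varphi(U_i).$$

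Now use $e^{-sz}\le1-sz/2$ for $z\in[0,1]$, followed by the independence of the $U_i$ given $W$, and (10):
$$\mathbb E[e^{-sZ}\mid W]\le\prod_{i\text{ good}}\Big(1-\frac s2\,\mathbb E\varphi(U_i)\Big)\le e^{-s\mu/2}.$$
Such sets $W$ have total probability $1-o(1)$, so (11) becomes
$$\Pr(\text{error})\ge(1-o(1))\,\frac{1-e^{-s\mu/2}}{1+s}.$$

If $\lambda=0$, then $\mu\to\infty$, and the choice $s=\mu^{-1/2}$ makes this bound tend to one. If $\lambda>0$, the choice $s=1$ gives a bound of order $\min\{1,\mu\}$, and $n^\lambda\min\{1,\mu\}\to\infty$. Step 2 transfers both conclusions to $P_e$. $\blacksquare$
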